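# A Short Proof of Descriptiveness for a Corrected Inference Algorithm for Chain Regular Expressions with Interleaving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Li, Cui, Dong and Chen introduced chain regular expressions with interleaving (ICHAREs). Their main theorem says that the algorithm *GenICHARE* always returns a descriptive ICHARE, that is, one whose language is inclusion-minimal among the ICHARE languages containing the sample. We show that this statement is false. We then correct the algorithm and prove the full conclusion for the corrected version, for every finite nonempty sample and every competing ICHARE. The corrected algorithm takes time $O(nN+n^3)$ on a sample of size $N$ with $n$ letters. The proof is elementary and needs one lemma. We also show that the original algorithm is descriptive on samples whose precedence graph is acyclic, provided that quantifiers inside an interleaving apply to single letters.

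**Keywords:** XML · Regular expression · Interleaving · Language learning · Descriptive generalization

## 1 Introduction

An XML schema describes the children of each element by a regular expression. Recovering a missing schema from documents therefore means learning regular expressions from positive examples. By Gold's theorem [6], the regular languages cannot be identified in the limit from such data. Freydenberger and Kötzing [5] ask instead for a *descriptive* expression in a restricted class: it accepts the sample, and no language of the class containing the sample is strictly smaller.

For chain regular expressions without interleaving, Bex et al. [1] gave the algorithm *CRX*, and Freydenberger and Kötzing [5] gave *Soa2Chare*, which arranges the letters in levels. Ciucanu and Staworko [2] learn minimal expressions for unordered content. Peng and Chen [8] learn interleavings of sequences by approximating maximum independent sets. Zhang et al. [9] combine levels and independent sets in *GenICHARE*, and related constructions appear in [4,7]. Theorem 1 of [9] asserts that the output $\alpha$ of *GenICHARE* on a sample $S$ satisfies

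$$S\subseteq L(\beta)\subseteq L(\alpha)\ \Longrightarrow\ L(\beta)=L(\alpha)\qquad\text{for every ICHARE }\beta. \tag{1}$$

**This theorem is false as stated.** On $S=\{abc,bac,ac,bc,d\}$ the algorithm returns $(a^?\&b^?)^?\,d^?\,c^?$, while $(a^?\&b^?)(c|d)$ accepts $S$ and defines a strictly smaller language. We therefore keep (1) and change the algorithm. We know of no earlier counterexample or correction.

The argument in [9] goes level by level through six cases, with further subcases. Ours uses no levels, independent sets or induction, and applies one observation twice. The algorithm merges sets of letters until no merge is possible. A competitor $\beta$ cannot split one of these sets, because $L(\beta)\subseteq L(\alpha)$. It cannot join two of them, because $S\subseteq L(\beta)$. So $\beta$ has the same shape as $\alpha$, and only the quantifiers remain to be compared.

Several ingredients are borrowed. Sorting strongly connected components and reading quantifiers from letter counts come from *CRX* [1]. Ciucanu and Staworko [2] obtain minimality from a partition in which no two parts can be merged, with cliques as parts; this is the closest precedent for our argument. Comparing expressions through order, co-occurrence and cardinality constraints follows Colazzo, Ghelli and Sartiani [3]. Turning components into interleavings, and comparing the graphs of $S$, $\beta$ and $\alpha$, follow [9]. The NP-hardness argument in [8] concerns partitions into maximum independent sets, which (1) does not require.

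Our contributions are the following.

1. We give a polynomial-time algorithm *MinICHARE* and a short, self-contained proof that it satisfies (1) on every finite nonempty sample. The result covers both the definition of ICHARE printed in [9] and the one used in its examples.
2. We give two counterexamples to (1) for *GenICHARE*, and conditions under which (1) does hold for it when quantifiers inside an interleaving apply to single letters.

Section 2 fixes notation. Section 3 contains the algorithm and the proof. Section 4 analyzes *GenICHARE*, and Section 5 concludes.

## 2 Preliminaries

A *sample* $S$ is a finite nonempty set of words, and $\Sigma$ is the set of letters occurring in it. For a language $L$ and a set $A$ of letters, the *projection* $L_A$ is obtained by deleting all letters outside $A$ from the words of $L$. An *ordering* of $A$ is a word over $A$ containing each letter of $A$ once.

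The *quantifiers* $1,?,+,*$ allow the numbers of repetitions $\{1\}$, $\{0,1\}$, $\{1,2,\dots\}$ and $\{0,1,\dots\}$. Every set of natural numbers is contained in a least one of these four sets.

For expressions $s_1,\dots,s_t$ with disjoint alphabets, the *interleaving* $s_1\&\cdots\&s_t$ accepts a word over the union of the alphabets exactly when each $s_i$ accepts the projection of that word to its own alphabet.

**Definition 1 (Strand).** Let $a_1,\dots,a_k$ be distinct letters. A *letter strand* is an expression $a_1^{c_1}\cdots a_k^{c_k}$ with $k\ge1$. A *word strand* is an expression $(a_1\cdots a_k)^c$ with $k\ge2$. The exponents are quantifiers. The word $a_1\cdots a_k$, which the strand accepts, is its *order*.

**Definition 2 (ICHARE).** An *ICHARE* is a concatenation of zero or more factors in which no letter is written twice. Each factor is one of the following:

- a disjunction $(b_1|\cdots|b_m)^c$, where $m\ge1$, $c$ is a quantifier, and each $b_i$ is $a$ or $a^+$ for a letter $a$;
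- an interleaving $(s_1\&\cdots\&s_t)^c$ of letter strands, where $t\ge2$ and $c\in\{1,?\}$.

In a *wide ICHARE*, the $s_i$ may also be word strands, and a word strand may be a factor on its own.

Two classes are needed because [9] admits two readings. Its algorithm, example and tables use letter strands, as does the later description in [7], and its algorithm makes interleavings optional. Its Definition 4 instead puts quantifiers on whole words, which may be empty. Up to equivalence, the wide class contains every expression allowed by either reading.

We treat both classes at once. **Passages marked [W: …] concern only the wide class and are omitted for ICHAREs.**

**Definition 3 (Descriptive).** An expression $\alpha$ of a class is *descriptive* for $S$ if $S\subseteq L(\alpha)$ and (1) holds for every $\beta$ in that class.

**Definition 4 (Precedence graph).** The nodes of $G(L)$ are the letters occurring in $L$. For $a\ne b$, there is an edge $a\to b$ if some word of $L$ has an $a$ somewhere before a $b$. We write $G(\gamma)$ for $G(L(\gamma))$. A *component* is a strongly connected component. It is *large* if it has at least two letters.

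**Kinds of factors.** We write every one-letter factor as $a$, $a^?$, $(a^+)$ or $(a^+)^?$. [W: We split a factor $(a_1\cdots a_k)^1$ into its letters.] Each factor is then of one of the following kinds.

- A *choice* is a disjunction with $c\in\{1,?\}$. None of its words contains two different letters.
- A *block* is an interleaving, or a *repeated disjunction*, meaning one with $m\ge2$ and $c\in\{+,*\}$. [W: Word strands $u^+$ and $u^*$ are also blocks.] The graph of a block is strongly connected and has at least two nodes.
- [W: An *option* is a word strand $u^?$. Its graph is acyclic.]

Say that $a$ *leads* $b$ in $L$, for $a\neq b$, if the first $a$ precedes the first $b$ in every word of $L$ that contains both. We use two facts.

**(F1)** If $a$ lies in an earlier factor of $\gamma$ than $b$, then $G(\gamma)$ has the edge $a\to b$ but not $b\to a$. Hence the large components of $G(\gamma)$ are exactly the alphabets of the blocks of $\gamma$.

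This holds because the factors choose their words independently, and each letter of a factor occurs in one of its words.

**(F2)** In an interleaving of one or more strands, $a$ leads $b$ if and only if they lie in the same strand and $a$ comes earlier in its order.

The "if" part is immediate. For the converse, concatenate the orders of all strands, starting with the strand of $b$. This gives an accepted word, in which $b$ precedes $a$ unless $a$ comes earlier in that same strand.

## 3 Inference Algorithm MinICHARE

The algorithm merges letters into the factors of the chain and, within each large component, into strands. The following properties of a nonempty set $A\subseteq\Sigma$ say when a merge is allowed.

- $A$ is *flat* if no word of $S_A$ contains two different letters [W: or if $S_A=\{\varepsilon,u\}$ for an ordering $u$ of $A$].
- $A$ is *orderable* if the subgraph of $G(S)$ induced by $A$ is acyclic [W: or if $A$ is *periodic*, meaning that $|A|\ge2$ and $S_A\subseteq L(u^*)$ for an ordering $u$ of $A$].

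Singletons have both properties, and both properties pass to nonempty subsets. A flat set induces an acyclic graph, so it contains no large component.

**Algorithm 1. MinICHARE($S$)**

*Input:* a sample $S$. *Output:* an ICHARE [W: a wide ICHARE].

1. List the components of $G(S)$ in a topological order.
2. While two neighbouring sets of the list have a flat union, replace them by their union.
3. Assign a factor $f_A$ to each set $A$ of the list.
   - If $A$ is a large component, let $f_A=\mathrm{Block}(A)$.
   - If no word of $S_A$ contains two different letters, let $f_A$ be a choice over $A$. Write $a^+$ for $a$ exactly when some word of $S$ repeats $a$. Make the choice optional exactly when $\varepsilon\in S_A$.
   - [W: Otherwise $S_A=\{\varepsilon,u\}$. Let $f_A=u^?$.]
4. Return the concatenation of the factors in list order.

**Algorithm 2. Block($C$)**

*Input:* a large component $C$ of $G(S)$. *Output:* a block with alphabet $C$.

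1. Partition $C$ into singletons. While two parts have an orderable union, merge them.
2. Put $T=S_C\setminus\{\varepsilon\}$. For each part $A$, let $s_A$ be a letter strand whose order is topological for the subgraph induced by $A$. [W: If $A$ is periodic, use the word strand $u^c$ instead.] Take the least quantifiers for which $T_A\subseteq L(s_A)$. Let $h$ be the interleaving of the strands $s_A$.
3. If every $s_A$ has the form $a^*$, let $r=(a_1|\cdots|a_m)^+$, where $C=\{a_1,\dots,a_m\}$. Otherwise let $r=h$.
4. Return $r^?$ if $\varepsilon\in S_C$, and $r$ otherwise.

With $(x^+)^?$ written as $x^*$, the result $f$ of Algorithm 2 is a block. Indeed, $C$ is not acyclic, so there are at least two parts [W: or else $C$ is periodic and $h=u^+$]. By construction,

$$T\subseteq L(h)\qquad\text{and}\qquad S_C\subseteq L(f)\subseteq L(h)\cup S_C\subseteq L(h)\cup\{\varepsilon\}. \tag{2}$$

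**Time Complexity.** Let $n=|\Sigma|\ge1$ and $N=\sum_{w\in S}(|w|+1)$. Computing $G(S)$, its sorted components and all quantifiers takes time $O(nN)$.

Step 2 of Algorithm 1 can be done in one pass, extending the current set for as long as it stays flat. This needs at most $n$ tests of cost $O(N)$. In Step 1 of Algorithm 2, put each letter in turn into the first part that stays orderable, or open a new part if there is none. In both cases no further merge is possible afterwards, because the two properties pass to subsets.

The acyclicity tests for one letter cost $O(\sum_A(|A|+1)^2)=O(n^2)$. [W: Periodicity is tested by merging sorted lists of occurrences. For a letter with $N_a$ occurrences, this costs $O(N+nN_a)$ over all parts.] The total time is $O(nN+n^3)$.

**Lemma 1.** *Let $f=\mathrm{Block}(C)$. If $g$ is a block with alphabet $C$ and $S_C\subseteq L(g)\subseteq L(f)$, then $L(g)=L(f)$.*

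*Proof.* Suppose first that $g$ is a repeated disjunction. Then $C^+\subseteq L(g)$, so $C^+\subseteq L(h)$ by (2). No letter leads another in $C^+$, so by (F2) each strand of $h$ has a single letter. Since $|C|\ge2$, its quantifier must allow both $0$ and $2$ repetitions. Thus every strand has the form $a^*$, and $L(f)=C^+\cup S_C\subseteq L(g)$.

Otherwise $g$ is $h'$ or $(h')^?$ for an interleaving $h'$ of one or more strands, and

$$T\subseteq L(h')\subseteq L(h)\cup\{\varepsilon\}.$$

*No part is split.* By the second inclusion, if $a$ leads $b$ in $L(h)$, then $a$ leads $b$ in $L(h')$. By (F2), each part lies within one strand of $h'$, in the same order as in $h$.

*No two parts are joined.* By the first inclusion, the alphabet of each strand of $h'$ is orderable. If it contained two parts, their union would be orderable and Step 1 would have merged them.

So $h'$ consists of one strand $s'_A$ for each part $A$. This strand has the same order as $s_A$, and $T_A\subseteq L(s'_A)$. If the two strands are of the same kind, then $L(s_A)\subseteq L(s'_A)$, because the quantifiers of $s_A$ are least.

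[W: If they are of different kinds, one is a word strand, so $A$ is periodic. Hence $s_A=u^c$, and $s'_A$ is a letter strand, which accepts no $u^j$ with $j\ge2$. Then $T_A$ is $\{u\}$ or $\{\varepsilon,u\}$, and $L(s_A)=T_A\subseteq L(s'_A)$.]

Therefore $L(h)\subseteq L(h')$, and (2) gives $L(f)\subseteq L(h)\cup S_C\subseteq L(g)$. ∎

**Theorem 1.** *Let $S$ be a sample and let $\alpha$ be any output of MinICHARE($S$). Then $S\subseteq L(\alpha)$, and every ICHARE $\beta$ with $S\subseteq L(\beta)\subseteq L(\alpha)$ satisfies $L(\beta)=L(\alpha)$. For the wide version of the algorithm, the same holds for every wide ICHARE $\beta$.*

*Proof.* Every edge of $G(S)$ between different sets of the final list points forward. So each word of $S$ is the concatenation of its projections to these sets. Since $S_A\subseteq L(f_A)$ for each set $A$, we have $S\subseteq L(\alpha)$.

Now let $S\subseteq L(\beta)\subseteq L(\alpha)$. [W: If an option $u^?$ of $\beta$ is used by every word of $S$, replace it by the letters of $u$. This keeps $S$ and shrinks $L(\beta)$, so we may assume that there is no such option.] Since $S\subseteq L(\beta)$, every factor of $\beta$ other than a block has a flat alphabet.

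The graphs $G(S)\subseteq G(\beta)\subseteq G(\alpha)$ all have node set $\Sigma$. By (F1), the outer two have the same components, so the middle one has them too. By (F1) again, the blocks of $\beta$ have the same alphabets as those of $\alpha$.

*No set of the list is split.* Suppose that $a,b\in A$ lie in different factors of $\beta$. Then $f_A$ is not a block, by the previous paragraph. It is not a choice, because some word of $L(\beta)\subseteq L(\alpha)$ contains both $a$ and $b$. [W: If $f_A$ were an option, some word of $S$ would omit $b$, so the factor of $\beta$ containing $b$ would accept a word without $b$. Then $\beta$ would accept a word with $a$ but without $b$, which $\alpha$ rejects.] This is a contradiction.

*No two sets are joined.* The alphabet of each factor of $\beta$ is now a union of sets of the list. If $a$ lies in an earlier factor of $\beta$ than $b$, then $a\to b$ in $G(\beta)\subseteq G(\alpha)$, so the set of $a$ precedes the set of $b$. The factors of $\beta$ thus cut the list into consecutive intervals. An interval of two or more sets does not belong to a block, so its union is flat. But then its first two sets have a flat union, and Step 2 would have merged them.

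So $\beta$ has one factor $g_A$ for each set $A$, in list order. Projecting to $A$ gives

$$S_A\subseteq L(g_A)\subseteq L(f_A).$$

If $f_A$ is a block, then $L(g_A)=L(f_A)$ by Lemma 1. If $f_A$ is a choice, then so is $g_A$, since none of its words has two different letters, and $S_A$ forces on $g_A$ every $+$ and $?$ of $f_A$. [W: If $f_A$ is an option, then $L(f_A)=S_A$.] In all cases $L(g_A)=L(f_A)$, and hence $L(\beta)=L(\alpha)$. ∎

## 4 Analysis of Inference Results

### 4.1 Counterexamples for GenICHARE

We recall how *GenICHARE* [9] works. It builds the *single occurrence automaton* of $S$, the graph formed by the walks $src\to a_1\to\cdots\to a_k\to snk$ for $a_1\cdots a_k\in S$. It replaces a node $a$ with a loop by $a^+$, and contracts each large component to one node.

A subroutine *Repair* labels the contracted node. It splits the component into independent sets of the graph that joins letters seen in both orders. It sorts each set topologically, quantifies each letter according to its counts, and interleaves the results.

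The *level* of a node is the length of a longest path to it from $src$. For each level, the algorithm writes the contracted nodes and then one choice over the remaining nodes, if there are any. These factors are made optional if there are several of them, or if an edge jumps over the level.

**Proposition 1.** *The output of GenICHARE violates (1) on each of the samples $S_1=\{abc,bac,ac,bc,d\}$ and $S_2=\{abab,a,b\}$, under either reading of ICHARE.*

*Proof.* For $S_1$, the only large component is $\{a,b\}$. Its letters occur in both orders, and each has the counts $0$ and $1$, whether or not empty projections are counted. So *Repair* returns $a^?\&b^?$. This node and $d$ have level 1, the node $c$ has level 2, and the edge $d\to snk$ jumps over level 2. The output is

$$\alpha_1=(a^?\&b^?)^?\,d^?\,c^?.$$

For $\beta_1=(a^?\&b^?)(c|d)$ we have $S_1\subseteq L(\beta_1)\subseteq L(\alpha_1)$, and $dc\in L(\alpha_1)\setminus L(\beta_1)$.

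For $S_2$, the letters $a$ and $b$ occur in both orders, and each has the counts $0$, $1$ and $2$. The output is $\alpha_2=a^*\&b^*$, which accepts every word over $\{a,b\}$. The expression $\beta_2=(a|b)^+$ accepts $S_2$ and rejects $\varepsilon$.

Both $\beta_1$ and $\beta_2$ are ICHAREs according to our Definition 2 and to Definition 4 of [9]. ∎

The first failure comes from the levels and is removed by Step 2 of Algorithm 1. The second comes from *Repair* and is removed by Step 3 of Algorithm 2. The sample $\{ab,bc,ca\}$ explains why we also replace independent sets by acyclic ones: no two of its letters occur in both orders, yet the three letters have no topological order.

### 4.2 When GenICHARE Is Descriptive

In this subsection we consider only ICHAREs with letter strands, the class in which *GenICHARE* writes its output.

**Corollary 1.** *Suppose that, for each large component $C$ of $G(S)$, Repair returns an expression $r$ that Steps 1–3 of Block($C$) can produce. Then the output of GenICHARE is descriptive among ICHAREs with letter strands if and only if, for every two neighbouring choices in it, some word of $S$ contains a letter of each. In particular, it is descriptive in this class whenever $G(S)$ is acyclic.*

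*Proof.* The automaton and $G(S)$ have the same reachability between distinct letters, and hence the same components. After contraction, levels increase along edges. So the components are written in a topological order, and each word of $S$ visits at most one node of each level. The alphabet of each choice is therefore flat. A letter in a choice has a loop exactly when some word repeats it.

A word of $S$ avoids a factor exactly when it visits another factor of the same level or jumps over that level. Every node and edge comes from a word of $S$, so the factor with alphabet $A$ is made optional exactly when $\varepsilon\in S_A$.

If the stated condition holds, no two neighbouring alphabets have a flat union. The output is then a possible output of *MinICHARE*, and Theorem 1 applies.

If the condition fails for two neighbouring choices, both are optional. Replacing them by one optional choice with the alternatives of both keeps $S$ and removes the words that meet both alphabets. So the output is not descriptive.

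Finally, if $G(S)$ is acyclic, *Repair* is never called and the choices are the levels. For $i\ge1$, each letter of level $i+1$ has a predecessor of level $i$, so the condition holds. ∎

## 5 Conclusion and Future Work

Theorem 1 of [9] does not hold for *GenICHARE*. Its conclusion holds on every finite nonempty sample for *MinICHARE*, which replaces levels and independent sets by two greedy merges. The proof only checks that a competing expression can neither split nor join the resulting sets of letters.

A descriptive expression need not be unique, and we do not claim that ours has the fewest strands. We have not compared the two algorithms experimentally. A natural next question is whether the same argument extends to classes that allow disjunction or nested quantifiers inside a strand, such as the class studied in [7].
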